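\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ol}{\overline}
\newcommand{\sm}{\setminus}
\newcommand{\sse}{\subseteq}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\Uhit}{\mathcal{UHIT}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\lit}{lit}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\NV}{NV}

\begin{document}
\pagestyle{plain}

\title{Nonsingular unsatisfiable hitting clause-sets of given deficiency: a short proof of the sharp bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A clause-set $F$ is \emph{hitting} if any two distinct clauses clash, and \emph{nonsingular} if each of its variables has at least two occurrences of each sign. Its \emph{deficiency} $\delta(F)$ is the number of clauses minus the number $n(F)$ of variables. Kullmann and Zhao proved that the maximal number of variables of a nonsingular unsatisfiable hitting clause-set of deficiency $3$ is $7$, and conjectured the value $4k-5$ for every deficiency $k \ge 2$.

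We give a short, self-contained proof of their theorem, which works unchanged for all $k \ge 2$. A single induction, setting a least frequent literal to true, shows that $n(F) \le 4\delta(F) - 5 + u(F)$ for every unsatisfiable hitting clause-set with $n(F) \ge 1$, where $u(F)$ counts the literals occurring exactly once. The proof needs no reduction to irreducible clause-sets and no classification for smaller deficiencies.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Hitting clause-sets were used by Iwama \cite{Iw89} for counting solutions. The unsatisfiable ones, forming the class $\Uhit$, describe the partitions of a boolean cube into subcubes \cite{FHK23}. They are minimally unsatisfiable, and so it is natural to classify them by the deficiency $\delta(F) = c(F) - n(F)$, where $c(F)$ counts the clauses and $n(F)$ the variables. Splitting a clause on a new variable preserves the deficiency. To bound $n(F)$ one therefore considers the class $\Uhit'$ of \emph{nonsingular} elements, in which every variable has at least two positive and at least two negative occurrences.

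\begin{definition}[\cite{KZ16}]
For $k \ge 1$ let $\NV(k) := \sup\set{n(F) : F \in \Uhit',\ \delta(F) = k}$.
\end{definition}

The Finiteness Conjecture of Kullmann and Zhao \cite{KZ11} says that $\NV(k)$ is always finite. Its strong form \cite{KZ16} says that their following construction is optimal.

\begin{example}\label{exp:F3}
Let $\mathcal{F}_3 := \set{\set{a,b,c}, \set{\ol a,\ol b,\ol c}, \set{\ol a,b}, \set{\ol b,c}, \set{\ol c,a}}$. Any two of these clauses clash, and each literal occurs twice. The binary clauses force $a,b,c$ to have the same value, which the other two clauses forbid. So $\mathcal{F}_3 \in \Uhit'$, with three variables and deficiency $2$.
\end{example}

\begin{lemma}[\cite{KZ16}]\label{lem:lower}
$\NV(k) \ge 4k-5$ for all $k \ge 2$.
\end{lemma}
\begin{proof}
For $k=2$ take $\mathcal{F}_3$. Given an example $F$ for $k$, take a variable-disjoint copy $G$ of $\mathcal{F}_3$ and a new variable $v$. Add $v$ to all clauses of $F$ and $\ol v$ to all clauses of $G$, and form the union. It is unsatisfiable, hitting and nonsingular, and has four more variables and five more clauses than $F$. \qed
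\end{proof}

The main theorem of \cite{KZ16} is $\NV(3) = 7$. We give a simpler proof, which yields $\NV(k) = 4k-5$ for all $k \ge 2$ (Corollary \ref{cor:main}).

The values $\NV(1) = 0$ and $\NV(2) = 3$ come from the classifications in \cite{DDK98,KB00}. The proof in \cite{KZ16} builds on these, on the theory of singular DP-reduction \cite{KZ13}, and on a bound for the minimum variable degree \cite{KZ11}. It reduces the problem, for every $k$, to \emph{irreducible} clause-sets, where no proper subset of two or more clauses is equivalent to a single clause. For $k=3$ these are then handled by local transformations, the ``nfs-flips''.

Irreducible clause-sets were studied further in \cite{PS23,FHK23}. A recent paper communicated by Filmus \cite{Fi26} proves $c(F) \ge 2n(F)-1$ for irreducible $F \in \Uhit$ with $n(F) \ge 3$, by constructing a special ordering of the variables and then estimating matrix ranks. Together with the reduction of \cite{KZ16}, this already implies $\NV(k) = 4k-5$ for all $k \ge 2$. Our contribution is a direct proof, which uses neither the reduction nor any bound for the irreducible case.

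The obstacle to a direct induction is that assigning a variable can destroy nonsingularity. We therefore allow singular variables, and add $1$ to the bound for each literal occurring exactly once. In Section \ref{sec:occ} we compare the occurrences of literals by flipping one variable of an assignment. This controls how many such literals an assignment creates, and the induction follows in Section \ref{sec:main}.

\section{Preliminaries}
\label{sec:prelim}

Our notation mostly follows \cite{KZ16}. The complement of a literal $x$ is $\ol x$, and $\ol L := \set{\ol x : x \in L}$ for a set $L$ of literals. A \textbf{clause} is a finite set $C$ of literals with $C \cap \ol C = \emptyset$, and a \textbf{clause-set} $F$ is a finite set of clauses, read as a CNF. We write $\var(F)$ for the set of its variables and $\lit(F)$ for the set of these variables and their complements. Thus $n(F) = \abs{\var(F)}$ and $c(F) = \abs F$. Clauses $C,D$ \textbf{clash} if $C \cap \ol D \ne \emptyset$, and $F$ is \textbf{hitting} if any two distinct clauses of $F$ clash.

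For a literal $x$ let $F_x := \set{C \in F : x \in C}$, and call $\ld_F(x) := \abs{F_x}$ the \textbf{degree} of $x$. Let
\[
u(F) := \abs{\set{x \in \lit(F) : \ld_F(x) = 1}}.
\]
So $u(F) = 0$ for $F \in \Uhit'$.

A \textbf{point} for $F$ is a clause $P$ whose variables are exactly those of $F$. It represents the assignment making all literals of $P$ false, which falsifies $C \in F$ iff $C \sse P$. Every clause over $\var(F)$ extends to a point. For $F \in \Uhit$, \emph{every point contains exactly one clause of $F$}: at least one by unsatisfiability, and at most one since two subsets of a point cannot clash.

\section{Occurrences of literals}
\label{sec:occ}

Throughout this section let $F \in \Uhit$. We begin with an elementary fact about the neighbours of a point; an observation like its second part is also used in \cite{GKP26}.

\begin{lemma}\label{lem:flip}
Consider $C \in F$ and a point $P \supseteq C$. For $x \in C$ let $E_x$ be the clause of $F$ contained in the point $(P \sm \set x) \cup \set{\ol x}$.
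\begin{enumerate}
\item $E_x \sm P = \set{\ol x}$. In particular the clauses $E_x$ are pairwise distinct.
\item For distinct $x,y \in C$ we have $x \in E_y$ or $y \in E_x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1: By definition $E_x \sm P \sse \set{\ol x}$ and $x \notin E_x$. So $E_x \ne C$, and thus $E_x \not\sse P$.

Part 2: The distinct clauses $E_x, E_y$ clash. One of the two clashing literals lies outside $P$, and so it is $\ol x \in E_x$ or $\ol y \in E_y$. \qed
\end{proof}

By Part 1, every literal in $\lit(F)$ occurs in $F$. For literals of degree $1$ the next lemma is known; see \cite[Lemma 12]{KZ13} and \cite[Section 3]{KZ16}.

\begin{lemma}\label{lem:two}
Consider distinct $x,z \in \lit(F)$.
\begin{enumerate}
\item $F_x \ne F_z$.
\item If $F_z \sse F_x$, then also $F_{\ol z} \sse F_x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1: If $F_x = F_z$, then some $C \in F$ contains both literals. Take any point $P \supseteq C$. By Lemma \ref{lem:flip}, one of $E_x, E_z$ contains exactly one of $x,z$, a contradiction.

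Part 2: Suppose that $C \in F_{\ol z}$ and $x \notin C$. Take a point $P \supseteq C \cup \set{\ol x}$. By Lemma \ref{lem:flip} we have $E_{\ol z} \sm P = \set z$. So $E_{\ol z}$ contains $z$ but not $x$, a contradiction. \qed
\end{proof}

Now we count the literals whose occurrences are obtained from those of $z$ by exchanging one clause.

\begin{lemma}\label{lem:exchange}
Consider a literal $z$ with $q := \ld_F(z) \ge 2$. At most $q+1$ literals $x$ satisfy $\abs{F_z \sm F_x} = \abs{F_x \sm F_z} = 1$.
\end{lemma}
\begin{proof}
For $D \in F_z$ let $N_D$ be the set of these literals $x$ with $F_z \sm F_x = \set D$. It suffices to show that each of these $q$ sets has at most two elements, and that at most one of them has two. So we fix distinct $C,D \in F_z$ and prove
\[
\abs{N_D} \le 2, \qquad \abs{N_D} = 2 \;\Rightarrow\; \abs{N_C} \le 1 .
\]

Let $L := N_D \cup \set z$ and $m := \abs L = \abs{N_D} + 1$. Every literal of $L$ occurs in all clauses of $T := F_z \sm \set D$ and in exactly one further clause. In particular $L \sse C$. Extend the clause $C \cup \ol{D \sm C}$ to a point $P$, so that $D \sm P = D \sm C$. Consider the $m$ distinct clauses $E_y$, $y \in L$, of Lemma \ref{lem:flip}. Since $y \notin E_y$, none of them is in $T$. Hence each $x \in L$ lies in at most one of them, and with Lemma \ref{lem:flip}, Part 2, we get
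\[
\binom m2 \;\le\; \abs{\set{(x,y) \in L \times L : x \in E_y}} \;\le\; m .
\]
Thus $m \le 3$, that is, $\abs{N_D} \le 2$.

If $m = 3$, then equality holds throughout, and so $z \in E_y$ for some $y \in L$. As $E_y \notin T$, this means $E_y = D$. Therefore $N_C \sse D \sm C = E_y \sm P = \set{\ol y}$. \qed
\end{proof}

\section{Number of variables vs the deficiency}
\label{sec:main}

Assigning a variable of minimum degree, so that no other variable disappears, is a standard method for minimally unsatisfiable clause-sets (see \cite{KZ11,KZ16}); we minimise the degree of a literal instead. The quantity $u(F)$ appears in \cite[Section 4]{KZ16}, written as a weighted number of singular variables, where it bounds the singularity index. Here it becomes part of the induction hypothesis.

\begin{theorem}\label{thm:main}
For every $F \in \Uhit$ with $n(F) \ge 1$ we have
\[
n(F) \le 4\delta(F) - 5 + u(F).
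\]
\end{theorem}
\begin{proof}
We use induction on $n(F)$. If $n(F) = 1$, then $F = \set{\set v, \set{\ol v}}$, with $\delta(F) = 1$ and $u(F) = 2$, and equality holds.

Let $n(F) \ge 2$. Choose $z \in \lit(F)$ of minimum degree $q \ge 1$ and set it to true, obtaining
\[
G := \set{C \sm \set{\ol z} : C \in F \sm F_z}.
\]
Then $G$ is unsatisfiable. Two distinct clauses of $F \sm F_z$ still clash after removal of $\ol z$. Hence $G \in \Uhit$, $c(G) = c(F) - q$, and
\[
\ld_G(x) = \abs{F_x \sm F_z} \quad \text{for } x \in \lit(F) \sm \set{z,\ol z}.
\]
These degrees are positive: by the choice of $z$, an inclusion $F_x \sse F_z$ would be an equality, contradicting Lemma \ref{lem:two}, Part 1. So $n(G) = n(F) - 1$ and $\delta(G) = \delta(F) - q + 1$. The induction hypothesis for $G$ now reads $n(F) \le 4\delta(F) - 4q + u(G)$, and it remains to show
\begin{equation}\label{eq:step}
u(G) - u(F) \le 4q - 5 .
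\end{equation}

\emph{Case $q = 1$.} Suppose that $x$ has degree $1$ in $G$ but not in $F$. Then $F_z \sse F_x$ and $\abs{F_x} = 2$. By Lemma \ref{lem:two}, Part 2, we get $F_x = F_z \cup F_{\ol z}$ and $\ld_F(\ol z) = 1$. By Part 1 of that lemma there is at most one such $x$. So among the literals of degree $1$ we lose $z$, we gain at most one literal, and if we gain one then we also lose $\ol z$. Thus $u(G) - u(F) \le -1$, which is \eqref{eq:step}.

\emph{Case $q \ge 2$.} Suppose that $x$ has degree $1$ in $G$, so that $\abs{F_x \sm F_z} = 1$. From $\abs{F_z} \le \abs{F_x}$ we get $\abs{F_z \sm F_x} \le 1$. If we had $F_z \sse F_x$, then Lemma \ref{lem:two}, Part 2, would give $F_{\ol z} \sse F_x \sm F_z$, contradicting $\ld_F(\ol z) \ge q \ge 2$. Hence $\abs{F_z \sm F_x} = 1$. Now Lemma \ref{lem:exchange} yields $u(G) \le q+1 \le 4q-5$, and \eqref{eq:step} follows. \qed
\end{proof}

\begin{corollary}\label{cor:main}
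$\NV(1) = 0$, and $\NV(k) = 4k-5$ for all $k \ge 2$. In particular $\NV(3) = 7$.
\end{corollary}
\begin{proof}
The only element of $\Uhit'$ without variables consists of the empty clause and has deficiency $1$. Every other $F \in \Uhit'$ satisfies $1 \le n(F) \le 4\delta(F) - 5$ by Theorem \ref{thm:main}, since $u(F) = 0$; in particular $\delta(F) \ge 2$. The bound is attained by Lemma \ref{lem:lower}. \qed
\end{proof}

\section{Conclusion and outlook}
\label{sec:concl}

The theorem $\NV(3) = 7$ of Kullmann and Zhao, and with it $\NV(k) = 4k-5$ for all $k \ge 2$, follows from two facts about setting a literal of minimum degree $q$ to true in an element of $\Uhit$:
\begin{itemize}
\item Exactly one variable and $q$ clauses disappear.
\item The number of literals of degree $1$ decreases if $q = 1$, and becomes at most $q+1$ if $q \ge 2$.
\end{itemize}
Since $q+1 < 4q-5$ for $q \ge 3$, equality in Theorem \ref{thm:main} for $n(F) \ge 2$ requires $q \le 2$ as well as equality for $G$. This may help in describing all extremal clause-sets, which we have not attempted here.

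\end{document}
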